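# A short proof of the linear integer programming bound for maximum-entropy sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positive definite covariance matrix and any partition of its index set, Lee and Williams showed that their linear integer programming bound lies between the maximum entropy and the spectral partition bound. They used Fischer's inequality for the first comparison and eigenvalue interlacing for the second. We give a self-contained proof in which the second comparison is another instance of Fischer's inequality. Both then come from the formula "volume equals base times height", and interlacing is not needed. We also shorten the proof of their matching formulation for blocks with at most two elements, and we show that sorting calculates the bound whenever all blocks have at most three elements.

**Key words.** maximum-entropy sampling – integer program – spectral bound – Gram determinant – Fischer's inequality – matching

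## Introduction

Maximum-entropy sampling asks which $s$ of $n$ jointly Gaussian random variables are the most informative to observe. Ko, Lee and Queyranne [12] proved that the problem is NP-hard and attacked it by branch-and-bound, which calls for good upper bounds (see Fampa and Lee [6] for a full account).

Throughout, $C$ is a real symmetric positive definite matrix indexed by $N=\{1,2,\ldots,n\}$, and $s\in\{0,1,\ldots,n\}$. We write $C[S,S]$ for the principal submatrix on $S\subset N$, and an empty determinant is 1. The quantity to be bounded is

$$z:=\max_{S\subset N:\ |S|=s}\ \ln\det C[S,S].$$

Given a partition $\mathcal N$ of $N$, Hoffman, Lee and Williams [10] bounded $z$ by a number $\phi_s(\mathcal N)$ formed from the eigenvalues of the diagonal blocks of $C$. Lee and Williams [13] defined a number $g_s(\mathcal N)$ by a linear integer program. Their main result is that $z\le g_s(\mathcal N)\le\phi_s(\mathcal N)$, and their proof quotes Fischer's inequality [7] and the eigenvalue interlacing theorem (see [11]).

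Our point is that Fischer's inequality, which takes a few lines to prove, does both jobs. The ingredients have earlier sources. The proof of that inequality by distances is classical (see Gantmacher [9, Chapter IX]). Treating a partition as a block-diagonal "mask" is due to Anstreicher and Lee [4]. The auxiliary matrix that replaces interlacing comes from work on Anstreicher's linx bound [2, 3], and we scale it as Ponte, Anstreicher, Fampa and Lee [14] do.

In Section 1, we prove the main result of [13], for every partition. In Section 2, which is not needed for that proof, we treat the calculation of the bound when the blocks are small. In Section 3, we compare our argument with the earlier ones.

## 1. The bound and its proof

Fix a partition $\mathcal N=(N_1,N_2,\ldots,N_p)$ of $N$ into nonempty blocks. For $0\le k\le|N_i|$, let $f_k(N_i)$ be the greatest value of $\ln\det C[S,S]$ over the $k$-subsets $S$ of $N_i$. In particular, $f_0(N_i)=0$. The *linear integer programming bound* of [13] is

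$$\begin{aligned}
g_s(\mathcal N):=\max\ &\sum_{i=1}^p\sum_{k=1}^{|N_i|}f_k(N_i)\,x_k(i)\\
\text{subject to }\ &\sum_{k=1}^{|N_i|}x_k(i)\le1,\ \text{ for all } i;\\
&\sum_{i=1}^p\sum_{k=1}^{|N_i|}k\,x_k(i)=s;\\
&x_k(i)\in\{0,1\},\ \text{ for all } i,k.
\end{aligned}$$

A feasible solution just selects a size $k_i:=\sum_k k\,x_k(i)$ for each block, so

$$g_s(\mathcal N)=\max\Big\{\sum_{i=1}^p f_{k_i}(N_i)\ :\ k_i\in\{0,1,\ldots,|N_i|\},\ \sum_{i=1}^pk_i=s\Big\}.\tag{1}$$

Let $D$ be the block-diagonal matrix obtained from $C$ by setting to zero the entries whose row and column lie in different blocks. Its eigenvalues $\Lambda_1\ge\cdots\ge\Lambda_n>0$ are those of the matrices $C[N_i,N_i]$ taken together. The *spectral partition bound* of [10] is

$$\phi_s(\mathcal N):=\ln(\Lambda_1\Lambda_2\cdots\Lambda_s).$$

We need one lemma, which is Fischer's inequality for Gram determinants. Let $v_j$, $j\in J$, be finitely many vectors in a real inner-product space. For $R\subset J$, let $\Gamma(R):=\det\big(\langle v_j,v_k\rangle\big)_{j,k\in R}$.

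**Lemma 1.** *If $J$ is the disjoint union of $J_1,\ldots,J_q$, then $\Gamma(J)\le\Gamma(J_1)\cdots\Gamma(J_q)$.*

*Proof.* For $j\notin R$, let $h(j,R)$ be the distance from $v_j$ to the span of $\{v_k:k\in R\}$. Subtract from $v_j$ its orthogonal projection on that span. This changes the Gram matrix of $R\cup\{j\}$ by row and column operations that preserve the determinant. Afterward, row $j$ has $h(j,R)^2$ on the diagonal and zeros elsewhere. So we have the base-times-height formula

$$\Gamma(R\cup\{j\})=\Gamma(R)\,h(j,R)^2.\tag{2}$$

Now grow $R$ from $\emptyset$ to $J$, one element at a time. Both $\Gamma(R)$ and $\prod_i\Gamma(R\cap J_i)$ start at 1. Adding $j\in J_i$ multiplies the first by $h(j,R)^2$ and the second by $h(j,R\cap J_i)^2$. The second factor is at least the first, since it measures the distance to a smaller subspace. □

**Proposition 1** (Lee and Williams [13]). *For every partition $\mathcal N$ of $N$, we have $z\le g_s(\mathcal N)\le\phi_s(\mathcal N)$.*

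*Proof.* All three numbers are zero when $s=0$, so let $s\ge1$. Choosing sizes $k_i$ as in (1), and then a $k_i$-subset of each $N_i$, is the same as choosing an $s$-subset $S$ of $N$. Since $D$ is block diagonal, it follows that

$$g_s(\mathcal N)=\max_{S\subset N:\ |S|=s}\ \ln\det D[S,S].\tag{3}$$

So it suffices to show, for each $s$-subset $S$, that

$$\det C[S,S]\ \le\ \det D[S,S]\ \le\ \Lambda_1\cdots\Lambda_s.$$

The first inequality is Lemma 1 for the standard unit vectors indexed by $S$, with the inner product $x^{\mathsf T}Cy$ and the parts $S\cap N_i$.

For the second, put $t:=\Lambda_s$, and let $M$ agree with $D$ in the rows indexed by $S$ and with $tI$ in the other rows. Expanding along the latter rows gives $\det M=t^{n-s}\det D[S,S]$. Let $u_1,\ldots,u_n$ be orthonormal in the usual inner product, with $Du_l=\Lambda_lu_l$. Each coordinate of $Mu_l$ is the same coordinate of $u_l$ times either $\Lambda_l$ or $t$, so $\|Mu_l\|\le\max\{\Lambda_l,t\}$. The vectors $Mu_1,\ldots,Mu_n$ have Gram determinant $(\det M)^2$, so Lemma 1 with singleton parts gives

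$$t^{n-s}\det D[S,S]=\det M\le\prod_{l=1}^n\|Mu_l\|\le\prod_{l=1}^n\max\{\Lambda_l,t\}=t^{n-s}\Lambda_1\cdots\Lambda_s.\qquad\square$$

The comparison with the *diagonal bound* $\psi_s^1$ of [10], the sum of the logarithms of the $s$ greatest diagonal entries of $C$, comes from the same lemma.

**Proposition 2** ([13]). *Whatever the partition, $g_s(\mathcal N)\le\psi^1_s$.*

*Proof.* Lemma 1, with the inner product $x^{\mathsf T}Dy$ and singleton parts, gives $\det D[S,S]\le\prod_{j\in S}C_{jj}$. Now use (3). □

## 2. Blocks with no more than three elements

First suppose that every block has at most two elements. For this case, Lee and Williams calculate $g_s(\mathcal N)$ by a capacitated $b$-matching problem. Its graph has vertices $1,\ldots,p,Z,T$, an edge $iZ$ for each $i$, an edge $iT$ whenever $|N_i|=2$, and an edge $ZT$. We read $y(iT)$ as 0 when $|N_i|=1$. The integer edge values $y$ must satisfy

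$$y(iZ),\,y(iT)\in\{0,1\},\qquad y(iZ)+y(iT)\le1,\qquad\text{for all } i;$$

$$y(ZT)+\sum_i y(iZ)=0;\qquad y(ZT)+\sum_i y(iT)=s-p.$$

Let $\mu_s(\mathcal N)$ be the maximum, over these $y$, of

$$\sum_{i=1}^p f_1(N_i)\big(1-y(iZ)\big)+\sum_{i:\,|N_i|=2}\big(f_2(N_i)-f_1(N_i)\big)\,y(iT).$$

**Proposition 3** ([13]). *If every block has at most two elements, then $\mu_s(\mathcal N)=g_s(\mathcal N)$.*

*Proof.* Put $k_i:=1-y(iZ)+y(iT)$. The choices at vertex $i$ correspond one-to-one to the values $k_i=0,\ldots,|N_i|$, and they contribute $f_{k_i}(N_i)$ to the objective. The equation at $Z$ only determines $y(ZT)$, after which the equation at $T$ says that $\sum_ik_i=s$. This is (1). □

The matching problem is solved in [13] by appeal to Edmonds and Johnson [5]. Formula (2) lets us use the standard greedy rule for separable concave allocation instead (see Fox [8]), and it allows a third element in each block.

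**Proposition 4.** *If every block has at most three elements, then $g_s(\mathcal N)$ is the sum of the $s$ greatest of the $n$ increments*

$$d_k(i):=f_k(N_i)-f_{k-1}(N_i),\qquad 1\le i\le p,\quad 1\le k\le|N_i|.$$

*Proof.* Let $1\le k<|N_i|$, and let $R,R'\subset N_i$ attain $f_{k-1}(N_i)$ and $f_{k+1}(N_i)$, respectively. Since $|N_i|\le 3$, either $R=\emptyset$ or $R'=N_i$. In both cases $R'=R\cup\{a,b\}$ for two further indices $a,b$. Use the standard unit vectors with the inner product $x^{\mathsf T}Cy$, so that $\Gamma$ gives the principal minors of $C$. By (2),

$$\frac{\Gamma(R')}{\Gamma(R\cup\{a\})}=h(b,R\cup\{a\})^2\le h(b,R)^2=\frac{\Gamma(R\cup\{b\})}{\Gamma(R)}.$$

Hence $f_{k+1}(N_i)+f_{k-1}(N_i)\le2f_k(N_i)$, that is, $d_{k+1}(i)\le d_k(i)$.

Every objective value in (1) is a sum of $s$ of the increments. Conversely, select the $s$ greatest increments, breaking ties in favor of smaller $k$. From each block this selects an initial segment $d_1(i),\ldots,d_{k_i}(i)$, so the sum is an objective value in (1). □

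*Example 1.* Proposition 4 does not extend to blocks with four elements. Take $p=1$, $s=2$ and

$$C=\begin{pmatrix}4&0&0&3\\0&4&0&3\\0&0&4&3\\3&3&3&7\end{pmatrix}.$$

The leading principal minors are $4,16,64,16$, so $C$ is positive definite. The greatest principal minors of orders $1,2,3,4$ are $7,19,64,16$. Thus $g_2(\mathcal N)=\ln19$, while the two greatest increments add up to $\ln7+\ln(64/19)>\ln19$.

## 3. Comparison with other proofs

The proof of Proposition 1 in [13] is brief because it quotes two theorems. Written out in full, it needs a proof of Fischer's inequality, as ours does, and also a proof of interlacing. The usual proof of interlacing diagonalizes both a matrix and its submatrix, and compares their eigenvalues through the Courant–Fischer principle or the dimension count behind it. We replace all of this by the remark that $M$ multiplies each coordinate of $u_l$ by $\Lambda_l$ or by $t$. The eigenvalues of $D[S,S]$ never appear, and the only spectral fact used is that $D$ has an orthonormal basis of eigenvectors. Interlacing says more, since it compares individual eigenvalues, but Proposition 1 needs only their product.

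The masking viewpoint of [4] (see also Al-Thani and Lee [1]) covers entrywise products of $C$ with arbitrary correlation matrices. It uses Oppenheim's inequality in place of Fischer's, and it still needs the spectral bound of [12] as a second ingredient. That bound also has a well-known proof from the Cauchy–Binet formula, which again brings in a second theorem.

The work closest to our last step concerns the linx bound [2]. Up to scaling, transposition and reordering, $M$ is the block-triangular factor in [3, Lemma 13] (see also [14, Theorem 8]), where it serves to prove the determinant identity behind that bound. Ponte, Anstreicher, Fampa and Lee [14] show that a generalized linx relaxation is at least as strong as the spectral bound. In our setting their scaling parameter is $1/t^2$, and Hadamard's inequality also figures in their analysis. Our last step can be viewed as the integer-point case of their result. At an integer point the estimate can be read off the coordinates of $Mu_l$, so no relaxation has to be defined, validated or maximized.

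The simplification that we claim is therefore the reduction of both inequalities in Proposition 1 to one elementary lemma. We do not claim the lemma, the matrix $M$ or the choice of $t$ as new.
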